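# A Sharp Bound on the Power Needed for a Saddle Point in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun proved, under second-order, uniqueness, compactness and separation assumptions, that the $p$-th power formulation of a nonconvex program has a global saddle point for all sufficiently large $p$. We replace these assumptions by a necessary and sufficient condition and, for polynomial problems, determine how large $p$ must be. Suppose that the problem has $n$ variables and $m$ Lagrangian constraints, and is described by integer polynomials of degree at most $d$ with coefficients bounded by $2^\tau$. If any power $p\ge1$ yields a saddle point, then so does every $p\ge 2^{\tau(11d)^{(m+2)(n+2)}}$. For $m\le n/2$ and $n,\tau\ge12$, a power of size $2^{\tau d^{\Omega(mn)}}$ can be necessary, even under all the assumptions of Li and Sun.

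**Key words:** Nonconvex constrained optimization, Saddle point, $p$-th power formulation, Polynomial optimization, Effective bound

## 1. Introduction

Let $X\subseteq\mathbb R^n$, let $f,g_1,\dots,g_m$ be strictly positive on $X$, and let $b_1,\dots,b_m>0$. We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le b_j,\ \ j=1,\dots,m,\qquad x\in X.\tag{1}$$

Throughout, (1) is assumed to have a global solution $x^*$, and $f^*=f(x^*)$. The perturbation function

$$w(y)=\inf\{f(x)\mid g_j(x)\le y_j,\ j=1,\dots,m,\ x\in X\}\tag{2}$$

is considered on the set $Y$ of those $y$ for which the constraints in (2) are consistent. For $p\ge1$, replacing $f,g_j,b_j$ by their $p$-th powers gives an equivalent problem, whose Lagrangian is

$$L_p(x,\mu)=[f(x)]^p+\sum_{j=1}^m\mu_j\{[g_j(x)]^p-b_j^p\},\qquad x\in X,\ \mu\in\mathbb R^m_+.\tag{3}$$

Li (1995) introduced this formulation, and he and Xu (1997) obtained local saddle points for large $p$. Li and Sun (2001, Theorem 2.2) obtained a global saddle point for all large $p$. They assumed that:

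- $X$ is compact, and locally convex at $x^*$;
- $x^*$ is the only global solution;
- first-order and second-order sufficient conditions hold at $x^*$;
- the constraints with zero multipliers satisfy a separation condition, their condition (ii).

Wu and Luo (2012) relaxed compactness and uniqueness. For the quadratic augmented Lagrangian, Rockafellar (1974) had characterized saddle points by quadratic minorants of $w$. Necessary and sufficient conditions for broad classes of augmented Lagrangians were later given by Wang, Liu and Qu (2017) and Dolgopolik (2018).

These theorems do not bound the power in terms of the size of the problem. Quantitative results exist in neighbouring settings. Goh and Yang (1998) estimated the power that convexifies an efficient frontier, and Li and White (2000) treated integer programs. Neussel and Stein (2026) gave a power that reaches properly efficient points within a prescribed tolerance. Gu, Ahmed and Dey (2020) showed that a norm penalty of polynomial bit size is exact in convex mixed-integer quadratic programming. We know of no corresponding bound for exact global saddle points of (3) in continuous nonconvex problems.

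The purpose of this paper is to give such a bound and to show that it is essentially best possible. Section 2 first adapts Rockafellar's condition to (3). It then proves the main result: for integer polynomial data of degree at most $d$ with coefficients bounded by $2^\tau$, either no $p\ge 1$ gives a saddle point or every $p\ge q$ does, where

$$\log_2 q=\tau\,(11d)^{(m+2)(n+2)}.\tag{4}$$

No uniqueness, compactness, constraint qualification or second-order condition is needed. For $n\ge m+4$ and $\tau\ge3$, Section 3 constructs problems that meet all the assumptions of Li and Sun and require

$$\log_2p\ge(\tau-2)\,d^{\,m(n-m-3)}-\tau-2.$$

Thus the product $mn$ in (4) is unavoidable. This contrasts with the bounds on the optimal value of a polynomial program, in which the exponent of $d$ is $O(n)$ (Jeronimo, Perrucci and Tsigaridas, 2013).

## 2. Existence of a Saddle Point

A pair $(\bar x,\mu)\in X\times\mathbb R^m_+$ is a saddle point of $L_p$ if

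$$L_p(\bar x,\mu')\le L_p(\bar x,\mu)\le L_p(x,\mu),\qquad\forall x\in X,\ \mu'\in\mathbb R^m_+.$$

The first inequality means that $\bar x$ is feasible and $L_p(\bar x,\mu)=[f(\bar x)]^p$. Hence $\mu\ge0$ is the multiplier of a saddle point if and only if

$$L_p(x,\mu)\ge(f^*)^p,\qquad\forall x\in X.\tag{5}$$

In that case $\bar x$ may be any global solution.

Write $u_+=\max\{u,0\}$. For $K>0$ let

$$\theta_K(u)=\min_{r\ge u}\,(r+Kr^2)=\frac{(1+2Ku)_+^2-1}{4K}.$$

This function is nondecreasing in $K$, is nonpositive for $u\le0$, and satisfies $\theta_K(u)\ge\max\{u,-1/(4K)\}$.

The following criterion is modelled on Rockafellar's (1974) stability of degree two. The difference is that each quadratic term is weighted by its multiplier.

**THEOREM 2.1** *The function $L_p$ has a saddle point for some $p\ge1$ if and only if there are $\lambda\in\mathbb R^m_+$ and $K>0$ such that*

$$w(y)\ge f^*-\sum_{j=1}^m\lambda_j\big[(y_j-b_j)+K(y_j-b_j)^2\big],\qquad\forall y\in Y.\tag{6}$$

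*If (6) holds, then $(x^*,\mu_p)$ is a saddle point of $L_p$ for every $p\ge\max\{2,\,4K\max_jb_j\}$, where*

$$(\mu_p)_j=\lambda_j(f^*/b_j)^{p-1}.\tag{7}$$

*Proof.* By the definitions of $w$ and $\theta_K$, (6) is equivalent to

$$f(x)+\sum_{j=1}^m\lambda_j\theta_K(g_j(x)-b_j)\ge f^*,\qquad\forall x\in X.\tag{8}$$

Assume (8), let $p$ be as stated, and put $u=g_j(x)-b_j$. Bernoulli's inequality gives $(g_j(x)/b_j)^{p/2}\ge(1+pu/(2b_j))_+$. Squaring, we get

$$[g_j(x)]^p-b_j^p\ge p\,b_j^{p-1}\theta_{p/(4b_j)}(u)\ge p\,b_j^{p-1}\theta_K(u).\tag{9}$$

By convexity of the $p$-th power,

$$[f(x)]^p-(f^*)^p\ge p(f^*)^{p-1}(f(x)-f^*).\tag{10}$$

Inequalities (8)–(10) give (5) for $\mu=\mu_p$.

Conversely, assume (5). If $\mu=0$, then (6) holds with $\lambda=0$. Otherwise put $a_j=\mu_j(b_j/f^*)^p$ and $A=\sum_j a_j$. Let $\underline a$ be the least positive $a_j$, and set $C=48p^2(A+1/\underline a)$. Note that $A+1/\underline a\ge\max\{A,1\}$. For $y\in Y$ write

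$$r_j=y_j/b_j-1>-1,\qquad \ell=\sum_j a_jr_j,\qquad S=\sum_j a_jr_j^2.$$

We claim that

$$w(y)/f^*\ge1-\ell-CS.\tag{11}$$

Case (a): $S\ge3/C$. Since $|\ell|\le\sqrt{AS}\le CS/2+A/(2C)$, we have $\ell+CS\ge1$. So (11) follows from $w\ge0$.

Case (b): $S<3/C$. Whenever $a_j>0$ we have $|pr_j|\le1$, and therefore $(1+r_j)^p\le \exp(pr_j)\le1+pr_j+p^2r_j^2$. From (5),

$$(w(y)/f^*)^p\ge1-\sum_j a_j[(1+r_j)^p-1]\ge1-\sigma,\qquad\sigma=p\ell+p^2S.$$

Moreover $|\sigma|\le2p\sum_j a_j|r_j|\le2p\sqrt{AS}\le1/2$. Hence

$$\frac{w(y)}{f^*}\ge1+\frac{\ln(1-\sigma)}p\ge1-\frac{\sigma+\sigma^2}p\ge1-\ell-p(1+4A)S,$$

which implies (11).

Finally, (11) gives (6) with $\lambda_j=f^*a_j/b_j$ and $K=C/\min_jb_j$. ∎

**REMARK 2.1** Inequality (6) forces $w$ to stay at the level $f^*$ when only constraints with $\lambda_j=0$ are relaxed. This is the flatness that Li and Sun secure through their condition (ii). Since (6) is necessary, it follows from their hypotheses and from every other sufficient condition for a saddle point of (3).

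Theorem 2.1 says nothing about the size of $K$. To bound it we specify how the problem is given.

**ASSUMPTION 2.1** The numbers $n,m,\tau\ge1$ and $d\ge2$ are integers.

(a) The functions $f,g_1,\dots,g_m$ are polynomials, and the $b_j$ are integers not exceeding $2^\tau$.

(b) There is a finite family $\Pi$ of polynomials such that membership of $x$ in $X$ depends only on the signs ($-$, $0$ or $+$) of $\pi(x)$, $\pi\in\Pi$.

(c) All these polynomials have degree at most $d$ and integer coefficients of absolute value at most $2^\tau$.

The size of $\Pi$ is unrestricted, and $X$ need be neither closed nor bounded.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We need an equation for local minimum values that is uniform in parameters. Its proof uses the deformation technique of real algebraic geometry (see Basu, Pollack and Roy, 2006, and Jeronimo, Perrucci and Tsigaridas, 2013).

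**LEMMA 2.1** *Let $F,Q\in\mathbb Z[z,\kappa]$, where $z=(z_1,\dots,z_N)$ and $\kappa$ is a possibly empty list of real parameters. Let $E\ge2$ be an integer and $H\ge1$. Suppose that $Q\ge0$ everywhere, that $F$ and $Q$ have degree at most $E$ in $z$, and that $\|F\|,\|Q\|\le H$. Put $\Delta=(E+1)^N$. Then there is a nonzero $P\in\mathbb Z[T,\kappa]$ with*

$$\deg_TP\le\Delta,\qquad\|P\|\le(4EH)^{2EN\Delta},$$

*such that $P(F(z^*,\kappa),\kappa)=0$ whenever $z^*$ is a local minimizer of $F(\cdot,\kappa)$ on $\{z\mid Q(z,\kappa)=0\}$.*

*Proof.* Introduce variables $\beta,\eta,\omega$ and $c=(c_1,\dots,c_N)$, and let

$$G_0=F+\beta Q+\eta|z-c|^2,\qquad G=G_0+\frac1{(E+2)\omega}\sum_{i=1}^Nz_i^{E+2},$$

where $|\cdot|$ is the Euclidean norm. The critical points of $G$ with respect to $z$ satisfy

$$z_i^{E+1}=-\omega\,\partial G_0/\partial z_i,\qquad i=1,\dots,N.\tag{12}$$

The right side has degree at most $E-1$ in $z$ and norm at most $2EH+4\le4EH$.

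Call $z^\alpha$ *reduced* if all $\alpha_i\le E$. There are $\Delta$ reduced monomials. For each of them, rewrite $Fz^\alpha$ in rounds, applying one substitution (12) to every nonreduced monomial in each round. The initial degree in $z$ is at most $2EN$. A round lowers the largest degree of a nonreduced monomial by at least two, and multiplies the norm by at most $4EH$. After at most $EN$ rounds we obtain identities

$$Fz^\alpha=\sum_{z^\gamma\ \text{reduced}}M_{\alpha\gamma}z^\gamma,\qquad\sum_\gamma\|M_{\alpha\gamma}\|\le H(4EH)^{EN},$$

valid at all solutions of (12), with $M_{\alpha\gamma}\in\mathbb Z[\kappa,c,\eta,\beta,\omega]$.

The vector of reduced monomials contains the entry $1$. So the value of $F$ at a solution of (12) is an eigenvalue of $M=(M_{\alpha\gamma})$, that is, a root of $\chi=\det(TI-M)$. The polynomial $\chi$ is monic of degree $\Delta$ in $T$, and

$$\|\chi\|\le\big(1+H(4EH)^{EN}\big)^\Delta\le(4EH)^{2EN\Delta}.$$

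Define successively:

- $\chi_1$, the coefficient of the highest power of $\omega$ in $\chi$;
- $\chi_2$, the coefficient of the highest power of $\beta$ in $\chi_1$;
- $\chi_3$, the coefficient of the lowest power of $\eta$ occurring in $\chi_2$;
- $P$, any nonzero coefficient of $\chi_3$ regarded as a polynomial in $c$.

Then $P\in\mathbb Z[T,\kappa]$ is nonzero and satisfies the stated bounds.

Now fix $\kappa$ and $z^*$, and suppress $\kappa$ in $F$ and $Q$. Let $V=\{Q=0\}$. Take a closed ball $\mathcal B$ with centre $z^*$ and radius $\delta>0$ such that $F\ge F(z^*)$ on $V\cap\mathcal B$. Fix $\eta>0$ and $c$ with $|c-z^*|<\delta/2$. Comparison with $z^*$ shows that every minimizer $z_\eta$ of $F+\eta|z-c|^2$ on $V\cap\mathcal B$ satisfies

$$|z_\eta-c|\le|z^*-c|,\qquad F(z^*)\le F(z_\eta)\le F(z^*)+\eta\delta^2.\tag{13}$$

In particular, these minimizers are interior to $\mathcal B$. As $\beta\to+\infty$, the minimizers of $G_0$ on $\mathcal B$ accumulate only at such points, so they are all interior when $\beta$ is large.

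Fix such a $\beta$. As $\omega\to+\infty$, the minimizers of $G$ on $\mathcal B$ accumulate only at minimizers of $G_0$. They are therefore eventually interior and satisfy (12), so their $F$-values are roots of $\chi$. Divide by the highest power of $\omega$ and pass to the limit along a subsequence. This gives $\chi_1(F(z_\beta),\kappa,c,\eta,\beta)=0$ for some minimizer $z_\beta$ of $G_0$ on $\mathcal B$.

In the same way, letting $\beta\to+\infty$ gives $\chi_2(F(z_\eta),\kappa,c,\eta)=0$ for some $z_\eta$. Divide by the lowest power of $\eta$ and let $\eta\downarrow0$. By (13), $\chi_3(F(z^*),\kappa,c)=0$. This holds for all $c$ in an open ball, so every coefficient with respect to $c$ vanishes. ∎

We can now prove the main result.

**THEOREM 2.2** *Let Assumption 2.1 hold, and let $q=2^{\tau(11d)^{(m+2)(n+2)}}$. The following statements are equivalent:*

(i) *$L_p$ has a saddle point for some $p\ge1$;*

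(ii) *inequality (6) holds for some $\lambda\in\mathbb R^m_+$ and $K>0$;*

(iii) *there is $\lambda\in\mathbb R^m_+$ such that, with $\mu_p$ given by (7), $(x^*,\mu_p)$ is a saddle point of $L_p$ for every $p\ge q$ and every global solution $x^*$.*

*Proof.* In view of Theorem 2.1, it suffices to assume (ii) and to establish (8) for some $\lambda\ge0$ and some $K\ge1$ with $2^{\tau+2}K\le q$.

*Step 1: a threshold for $K$.* For positive integers $R$ let

$$X_R=\{x\in X\mid |x|^2\le R,\ \text{and for each }\pi\in\Pi,\ \pi(x)=0\text{ or }R\pi(x)^2\ge1\}.$$

Along a convergent sequence in $X_R$, each $\pi$ eventually has the same sign as at the limit. Hence $X_R$ is compact. These sets increase to $X$, and we consider only those $R$ for which $x^*\in X_R$. For $K\ge1$ define

$$h_R(K)=\max_{\lambda\in[0,4K]^m}\ \min_{x\in X_R}\Big\{f(x)+\sum_{j=1}^m\lambda_j\theta_K(g_j(x)-b_j)\Big\}.$$

This function is continuous and nondecreasing in $K$, nonincreasing in $R$, and at most $f^*$. By (ii), there is $\bar K$ with $h_R(\bar K)=f^*$ for all $R$. Thus the numbers

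$$K_R=\min\{K\ge1\mid h_R(K)=f^*\}$$

are nondecreasing in $R$ and have a finite limit $K^*$.

We have $h_R(K^*)=f^*$ for all $R$. Any accumulation point of the corresponding maximizers $\lambda$, as $R\to\infty$, satisfies (8) with $K=K^*$. It remains to bound $K^*$. We may suppose that $K^*>1$, so that $K_R>1$ for large $R$.

*Step 2: elimination of the multipliers.* Let $\mathcal C\subset\mathbb R^{m+1}$ be the convex hull of the points

$$\big(f(x),\,4K\theta_K(g_1(x)-b_1),\dots,4K\theta_K(g_m(x)-b_m)\big),\qquad x\in X_R.$$

It is compact. The minimax theorem gives

$$h_R(K)=\max_{a\in[0,1]^m}\min_{c\in\mathcal C}\Big(c_0+\sum_{j=1}^m a_jc_j\Big)=\min_{c\in\mathcal C}\Big(c_0+\sum_{j=1}^m(c_j)_+\Big).$$

A minimizer $c$ is not interior to $\mathcal C$, since otherwise $c_0$ could be lowered. It therefore lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of $m+1$ generating points.

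Put $N=(m+1)(n+1)$, $z=(x^0,\dots,x^m,\nu_0,\dots,\nu_m)\in\mathbb R^N$ and $\ell_{ij}=1+2K(g_j(x^i)-b_j)$. We have shown that

$$h_R(K)=\min_{z\in Z_R}\Big\{\sum_{i=0}^m\nu_if(x^i)+\sum_{j=1}^m\Big(\sum_{i=0}^m\nu_i(\ell_{ij})_+^2-1\Big)_+\Big\},\tag{14}$$

where $Z_R$ is defined by $x^i\in X_R$, $\nu_i\ge0$ and $\sum_i\nu_i=1$.

*Step 3: equations for $h_R$ and $f^*$.* Let $\mathcal G\subset\mathbb Z[z,K,R]$ consist of the polynomials

$$\pi(x^i),\quad R\pi(x^i)^2-1,\quad R-|x^i|^2,\quad\nu_i,\quad\sum_i\nu_i-1,\quad\ell_{ij},\quad S_{j,I}=\sum_{i\in I}\nu_i\ell_{ij}^2-1,$$

for all $\pi\in\Pi$, all $i,j$, and all $I\subseteq\{0,\dots,m\}$. Their signs determine whether $z\in Z_R$. For each fixed pattern of signs, the objective in (14) is a polynomial of the form

$$F=\sum_i\nu_if(x^i)+\sum_{j\in J}S_{j,I_j},\qquad J\subseteq\{1,\dots,m\}.$$

Let $z^*$ solve (14), and take the $F$ belonging to its sign pattern. Among the members of $\mathcal G$ that vanish at $(z^*,K,R)$, choose a maximal linearly independent subfamily, and let $Q$ be the sum of their squares. Every $z$ near $z^*$ with $Q(z,K,R)=0$ has the same sign pattern as $z^*$. Thus $z^*$ is a local minimizer of $F$ on $\{Q=0\}$, with value $h_R(K)$.

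The members of $\mathcal G$ have degree at most $2d+1$ in $z$, two in $K$, and one in $R$. So $Q$ is a sum of at most $6(2d+2)^N$ squares. Each polynomial in Assumption 2.1 has norm at most $H_0=2^\tau(d+1)^n$. Hence $\|\ell_{ij}\|\le5H_0$, and $F$ and all members of $\mathcal G$ have norm at most $H_1=26(m+1)^2H_0^2$. Lemma 2.1 therefore applies with

$$\kappa=(K,R),\qquad E=4d+2\le5d,\qquad H=6(2d+2)^NH_1^2.$$

We have $\log_2H_1\le5+N+2\tau+Nd$. Since $N\ge4$ and $d\ge2$,

$$\log_2(4EH)\le17+d+3N+4\tau+3Nd\le8\tau Nd.$$

Set

$$\Gamma=80\tau N^2d^2,\qquad\Delta=(4d+3)^N,\qquad\Delta_0=(4d+3)^n.$$

Only finitely many pairs $(F,Q)$ occur. We obtain a finite family of nonzero polynomials $P\in\mathbb Z[T,K,R]$, with $\deg_TP\le\Delta$ and $\|P\|\le2^{\Gamma\Delta}$, such that for each $(K,R)$ one of them satisfies

$$P(h_R(K),K,R)=0.\tag{15}$$

Similarly, $x^*$ is a local minimizer of $f$ on the common zero set of those $\pi\in\Pi$ and $g_j-b_j$ that vanish at $x^*$. Form $Q$ from these as above, and apply Lemma 2.1 in $n$ variables, with no parameters and the same $E,H$. This gives a nonzero $P_0\in\mathbb Z[T]$ with

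$$P_0(f^*)=0,\qquad\deg P_0\le\Delta_0,\qquad\|P_0\|\le2^{\Gamma\Delta_0}.\tag{16}$$

*Step 4: an equation for $K^*$.* For each large $R$, some member $P$ of the finite family satisfies (15) along a sequence $K\uparrow K_R$ with $K<K_R$. Fix a $P$ that does so for infinitely many $R$.

Over the reals, write $P=(T-f^*)^sP_1$, where $s\ge0$ and $P_1(f^*,\cdot,\cdot)$ is not the zero polynomial. Since $h_R(K)<f^*$ for $K<K_R$, the first factor can be cancelled in (15). By continuity, $P_1(f^*,K_R,R)=0$ for infinitely many $R$.

Now $P_1(f^*,K,R)=\tilde P(f^*,K,R)$, where $\tilde P=(1/s!)\,\partial^sP/\partial T^s$ has integer coefficients and

$$\|\tilde P\|\le2^\Delta\|P\|\le W:=2^{(\Gamma+1)\Delta}.$$

Divide $\tilde P(f^*,K_R,R)=0$ by the highest power of $R$ occurring in $\tilde P(f^*,\cdot,\cdot)$, and let $R\to\infty$. We obtain

$$\sum_{i=0}^lA_i(f^*)(K^*)^i=0,\qquad A_l(f^*)\ne0,\tag{17}$$

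where $A_i\in\mathbb Z[T]$, $\deg A_i\le\Delta$ and $\sum_i\|A_i\|\le W$.

*Step 5: the estimate.* Let $\mathcal M$ be the Mahler measure of the minimal polynomial of $f^*$ over $\mathbb Z$. This is the absolute value of its leading coefficient times the product of $\max\{1,|\zeta|\}$ over its roots $\zeta$. The measure is multiplicative, is at least one on nonzero integer polynomials, and is at most the norm. Hence (16) gives $\max\{1,f^*\}\le\mathcal M\le2^{\Gamma\Delta_0}$.

The resultant of the minimal polynomial and $A_l$ is a nonzero integer. Bounding $A_l$ at the other conjugates of $f^*$ yields Liouville's inequality

$$1\le|A_l(f^*)|\,W^{\Delta_0-1}\mathcal M^\Delta.$$

Also $\sum_i|A_i(f^*)|\le W\mathcal M^\Delta$. As $K^*>1$, equation (17) implies

$$K^*\le\frac{\sum_{i<l}|A_i(f^*)|}{|A_l(f^*)|}\le W^{\Delta_0}\mathcal M^{2\Delta}\le2^{(3\Gamma+1)\Delta\Delta_0}.$$

Using $N^2\le2^N$ and $2(4d+3)\le11d$, we conclude that

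$$\log_2(2^{\tau+2}K^*)\le4\Gamma\Delta\Delta_0=320\,\tau N^2d^2(4d+3)^{N+n}\le\tau(11d)^{N+n+3}.$$

Since $N+n+3\le(m+2)(n+2)$, the proof is complete. ∎

**COROLLARY 2.1** *Under Assumption 2.1 and the hypotheses of Li and Sun (2001, Theorem 2.2), $L_p$ has a saddle point for every $p\ge q$, with $q$ given by (4).*

*Proof.* Their theorem gives statement (i) of Theorem 2.2. ∎

When the Lagrange multiplier at $x^*$ is not unique, the vector $\lambda$ in these results is the one selected by the proof. It need not be a multiplier prescribed in advance.

## 3. Illustrative Examples

The first example is outside the reach of second-order sufficient conditions.

**EXAMPLE 3.1** Consider

$$\min\ 3-x_1-x_1^2+x_2^4\quad\text{s.t.}\quad 2+x_1\le2,\qquad x\in X=[-\tfrac12,1]\times\mathbb R.$$

The solution is $x^*=0$, with unique multiplier $1$. Since $L_1(x,1)=3-x_1^2+x_2^4$, there is no saddle point for $p=1$. The Hessian vanishes in the critical direction $(0,1)^T$, and $X$ is unbounded. However, (6) holds with $\lambda=K=1$. By Theorem 2.1, every $p\ge8$ gives a saddle point.

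The next example shows that (4) has the right form. It combines two familiar devices. One is repeated powering of variables (see Jeronimo, Perrucci and Tsigaridas, 2013). The other is Khachiyan's chain of convex inequalities (see Pataki and Touzov, 2024). Here the chain is imposed on the multipliers, and the same $k$ powering steps serve all $m$ links. This produces the exponent $mk$.

**EXAMPLE 3.2** Take integers $d\ge2$, $\tau\ge3$ and $m,k,r,e\ge1$ with $e\le d-1$ and $\binom re\ge m$. Put $B=2^\tau$, $D=d^k$ and $n=r+k+3$. The variables are

$$x=(v,\rho,s_1,\dots,s_r,t_0,\dots,t_k),$$

and $X$ is defined by

$$\begin{gathered}0\le v\le1,\qquad0\le\rho\le1,\qquad s_i\ge0\ \ (1\le i\le r),\qquad\sum_{i=1}^rs_i=\rho,\\ 0\le t_i\le\rho\ \ (0\le i\le k),\qquad t_{i-1}^d\le t_i\rho^{d-1}\ \ (1\le i\le k).\end{gathered}\tag{18}$$

This set is compact. It is convex because $t^{1/d}\rho^{1-1/d}$ is concave on $\mathbb R^2_+$.

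Choose distinct $e$-element subsets $I_1,\dots,I_m$ of $\{1,\dots,r\}$. Let $\sigma_j=\prod_{i\in I_j}s_i$ and $\sigma_{m+1}=0$, and define

$$\varphi_0=\rho\sum_{j=1}^m\sigma_j-\frac B2\sigma_1t_0,\qquad\varphi_j=\sigma_jt_k-2\sigma_{j+1}t_0\quad(1\le j\le m).$$

The problem is

$$\begin{aligned}\min\quad&f(x)=B+Bv+\varphi_0\\ \text{s.t.}\quad&g_j(x)=B+\varphi_j\le B,\qquad j=1,\dots,m-1,\\ &g_m(x)=B+\varphi_m+v(\rho-v)\le B,\\ &x\in X.\end{aligned}\tag{19}$$

On $X$ we have $0\le\sigma_j\le\rho$, so that

$$\varphi_0\ge-B\rho^2/2,\qquad\varphi_j\ge-2\rho^2\ \ (1\le j<m),\qquad\varphi_m\ge0.\tag{20}$$

Thus $f$ and the $g_j$ are positive on $X$, and Assumption 2.1 holds.

**PROPOSITION 3.1** *For problem (19):*

(i) *$x^*=0$ is a global solution, and $L_p$ has a saddle point for all large $p$;*

(ii) *if $L_p$ has a saddle point and $p\ge1$, then $\log_2p\ge(\tau-2)d^{mk}-\tau-2$;*

(iii) *if $e=1$ and $r=m$, then $f$ and the $g_j$ are quadratic, and all hypotheses of Li and Sun (2001, Theorem 2.2) hold.*

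*Proof.* For $a\in\mathbb R^m_+$ we use the convention $a_0=B/4$. Then

$$\Phi_a:=\varphi_0+\sum_{j=1}^ma_j\varphi_j=\sum_{j=1}^m\sigma_j\,(a_jt_k-2a_{j-1}t_0+\rho).\tag{21}$$

(i) Define $\lambda_j=(4\lambda_{j-1})^D$ for $j=1,\dots,m$, starting from $\lambda_0=B/4$. At a point of $X$ with $\rho>0$, (18) gives $t_k/\rho\ge(t_0/\rho)^D$. With $y=4\lambda_{j-1}t_0/\rho$, the $j$-th bracket in $\Phi_\lambda$ is therefore at least $\rho(y^D-y/2+1)\ge\rho/2$. Hence

$$\Phi_\lambda\ge\frac\rho2\sum_{j=1}^m\sigma_j\quad\text{on }X,\tag{22}$$

the case $\rho=0$ being trivial. Let $K=(\lambda_1+\dots+\lambda_m)^2$. We verify (8) with $B$ in place of $f^*$.

Case (a): $v\le\rho$. Since $\theta_K(u)\ge u$, the left side of (8) is at least

$$L_1(x,\lambda)=B+Bv+\Phi_\lambda+\lambda_mv(\rho-v)\ge B.\tag{23}$$

Case (b): $v>\rho$. By (20), $f\ge B+v$ and $g_j-B\ge-2v^2$ for all $j$. Therefore

$$\theta_K(g_j-B)\ge-\min\{2v^2,1/(4K)\}\ge-v/\sqrt K,$$

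and the left side of (8) is again at least $B$.

It follows that $f\ge B$ at feasible points. The origin is feasible and $f(0)=B$. So $f^*=B$, and Theorem 2.1 applies.

(ii) Let $\mu$ satisfy (5). Fix $j$ and $\xi\in[0,1]$. Let $\hat x\in X$ have $v=0$, $\rho=1$ and $t_i=\xi^{d^i}$, with $s_i=1/e$ for $i\in I_j$ and $s_i=0$ otherwise. At $\hat x$ we have $\sigma_j>0$, while all the other $\sigma_i$ vanish. The polynomials $\varphi_i$ are homogeneous of degree $e+1$. Hence, as $\varepsilon\downarrow0$,

$$0\le L_p(\varepsilon\hat x,\mu)-B^p=pB^{p-1}\varepsilon^{e+1}\Phi_\mu(\hat x)+O(\varepsilon^{2e+2}).$$

So $\Phi_\mu(\hat x)\ge0$, and (21) gives

$$\mu_j\xi^D-2\mu_{j-1}\xi+1\ge0,\qquad\forall\xi\in[0,1].$$

If $\mu_{j-1}\ge1$, the choice $\xi=1/\mu_{j-1}$ yields $\mu_j\ge\mu_{j-1}^D$. Induction from $\mu_0=B/4$ gives

$$\mu_m\ge(B/4)^{D^m}.\tag{24}$$

Next apply (5) at the point with $v=1/p$ and all other coordinates zero. Using $(1-u)^p\le1/(1+pu)$ for $0\le u\le1$, we get

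$$2\ge\Big(1+\frac1p\Big)^p-1\ge\mu_m\Big[1-\Big(1-\frac1{Bp^2}\Big)^p\Big]\ge\frac{\mu_m}{Bp+1}.$$

Thus $p\ge\mu_m/(4B)$, and (24) proves (ii).

(iii) The set $X$ is compact and convex. Inequality (22) now reads $\Phi_\lambda\ge\rho^2/2$. A global solution cannot fall under case (b). In case (a) it satisfies $L_1(x,\lambda)\le B$, so (23) forces $v=\rho=0$. Hence $x^*=0$ is the only global solution.

All constraints are active at $0$ and all $\lambda_j$ are positive. So complementarity holds, and condition (ii) of Li and Sun is vacuous.

The tangent cone of $X$ at $0$ is obtained from (18) by dropping $v\le1$ and $\rho\le1$. For a direction $x$ in this cone,

$$\nabla_xL_1(0,\lambda)^Tx=\nabla f(0)^Tx=Bv\ge0,$$

which is their first-order condition. Their second-order condition concerns nonzero tangent directions orthogonal to $\nabla f(0)$ and to all $\nabla g_j(0)$. Such a direction has $v=0$, and hence $\rho>0$. By homogeneity,

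$$x^T\nabla_x^2L_1(0,\lambda)\,x=2\Phi_\lambda(x)\ge\rho^2>0.$$

Thus the second-order condition holds as well. ∎

Consider all problems that satisfy Assumption 2.1 with given $(n,m,d,\tau)$ and have a saddle point for some $p\ge1$. Let $\hat q$ be the infimum of the numbers $q'\ge1$ such that each of them has a saddle point for every $p\ge q'$. Define $\hat q_0\le\hat q$ in the same way, using only the problems that also satisfy the hypotheses of Li and Sun.

**COROLLARY 3.1** *Let $\tau\ge12$, $d\ge2$ and $n\ge m+4$. Then*

$$\tfrac14\,\tau\,d^{\,m(n-m-3)}\le\log_2\hat q_0\le\log_2\hat q\le\tau(11d)^{(m+2)(n+2)}.$$

*In particular, both $\hat q_0$ and $\hat q$ equal $2^{\tau d^{\Theta(mn)}}$ for $n\ge12$ and $m\le n/2$, with absolute implied constants. If $m,d\to\infty$ and $m=o(n)$, both equal $2^{\tau d^{(1+o(1))mn}}$.*

*Proof.* The upper bound is Theorem 2.2. For the lower bound, use Proposition 3.1 with $e=1$, $r=m$ and $k=n-m-3$. Since $d^{mk}\ge2$ and $\tau\ge12$,

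$$(\tau-2)d^{mk}-\tau-2\ge(\tau/2-3)d^{mk}\ge\tau d^{mk}/4.$$

The remaining statements follow by taking logarithms. ∎

## 4. Final Remarks

The asymptotic formula for $\hat q$ extends to problems with many more constraints than variables. Let $\tau\ge12$ and $m,n,d\to\infty$, with $m\le n^c$ for a fixed $c$. In Example 3.2 take a fixed integer $e>c$ and $r=e\lceil m^{1/e}\rceil$. Then $\binom re\ge m$ and $r=o(n)$, so $k=(1-o(1))n$. Proposition 3.1 and Theorem 2.2 again give $\hat q=2^{\tau d^{(1+o(1))mn}}$.

The bounds also hold for the formulation of Xu (1997), in which only the constraints are raised to the $p$-th power. By (9), inequality (8) gives a saddle point of that formulation for the same range of $p$, with multipliers $\lambda_j/(pb_j^{p-1})$. By (10), a saddle point of that formulation gives a saddle point of $L_p$ with the same $p$. The two formulations therefore succeed on exactly the same problems, and both obey the upper and lower bounds proved above.

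Two gaps remain. For fixed $m$, the coefficient of $n$ in the exponent is $m$ in our lower bound and $m+2$ in our upper bound. For fixed $d$, the bases $d$ and $11d$ differ, so the constant in $\Theta(mn)$ is not determined.
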